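# INEXACT PROJECTION METHOD WITH UNBOUNDED TOLERANCES FOR BILEVEL EQUILIBRIUM PROBLEMS WITH A STRONGLY MONOTONE UPPER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a strongly monotone equilibrium problem constrained by fixed point sets of demiclosed demicontractive mappings and by solution sets of pseudomonotone equilibrium problems, all posed on a closed convex subset $C$ of a Hilbert space. Anh, Hong and Gibali treated it with $\epsilon_k$-metric projections onto $C$ satisfying $\sum\epsilon_k^2<\infty$. We give a scheme, with one such projection per iteration and no other convex program, whose parameters can be chosen to yield strong convergence whenever $\sum\epsilon_k^{-2}=\infty$. The tolerances may thus be constant or grow like $\sqrt k$. Besides the usual convexity and semicontinuity, we assume that the upper-level subgradients grow at most linearly and that the lower-level ones are bounded on bounded sets. In infinite dimension, the condition on the tolerances is also necessary for the existence of a deterministic method that works for every $C$. For fixed point constraints with a Hölder error bound, a Lipschitz upper-level cost and power-law tolerances, we obtain a convergence rate. In infinite dimension its exponent is optimal among deterministic methods that evaluate the data only at points known to lie in $C$.

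**Key Words and Phrases:** Bilevel equilibrium problem, demicontractive mapping, inexact projection, strong convergence, oracle complexity.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 47H10, 65K15, 90C25, 90C60.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $C\subset\mathcal H$ be nonempty, closed and convex. By a *bifunction* we mean a function $g:C\times C\to\mathbb R$ that vanishes on the diagonal. Its equilibria [5] form the set
$$S(C,g)=\{x\in C: g(x,y)\ge0\ \ \forall y\in C\}.$$
Put $I=\{1,\dots,r\}$ and $J=\{1,\dots,m\}$, where $m=0$ is allowed. Given bifunctions $f$, $g_j$ $(j\in J)$ and demicontractive mappings $S_i:C\to C$ $(i\in I)$, we are concerned with the problem
$$\text{Find } x^*\in\Omega:=\bigcap_{i\in I}Fix(S_i)\cap\bigcap_{j\in J}S(C,g_j)\ \text{ such that }\ f(x^*,y)\ge0,\quad\forall y\in\Omega. \tag{1.1}$$
The set $C$ is accessed through *$\epsilon$-metric projections*, that is, through elements of
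$$Pr_C^\epsilon(c)=\Big\{s\in C:\ \langle c-s,y-s\rangle\le\frac{\epsilon^2}{4}\ \ \forall y\in C\Big\},\qquad c\in\mathcal H. \tag{1.2}$$
We ask how large the tolerances may be if the iterates are still to converge to the exact solution. The cost of projecting has been addressed in several particular cases of (1.1).

*Equilibrium problem:* If $m=0$ and every $S_i$ is the identity, then $\Omega=C$. Santos and Scheimberg [19] used projections of the form (1.2) with $\sum\epsilon_k^2<\infty$. For variational inequalities, Díaz Millán, Ferreira and Ugon [8] control the tolerance by a relative error test. The recent method [7] avoids projecting onto $C$ by using subgradient half-spaces and a Slater point.

*Variational inequality over fixed point sets:* This is the case $m=0$, $f(x,y)=\langle F(x),y-x\rangle$. It is solved by the hybrid steepest descent method [22] and by outer approximation methods [12], with operators defined on the whole space. For the best approximation problem in $\mathbb R^n$, rates under Hölder error bounds are given in [4].

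*Equilibrium problem over fixed point sets:* For $m=0$ and a general $f$, see the projection methods of Anh and Hong [1] and the inertial methods of [3].

*Bilevel equilibrium problem:* Here $m=1$ and every $S_i$ is the identity. Proximal methods are due to Moudafi [16]. Extragradient methods, with and without a Lipschitz-type condition, are studied in [24]. Their subproblems over $C$ are solved exactly.

*Convex minimization on a bounded set:* Take $f(x,y)=\varphi(y)-\varphi(x)$. Conditional gradient methods replace the projection by a linear minimization over $C$. See [14], the online versions [13, 9, 21], and the method [11] for convex bilevel optimization.

The closest result is that of Anh, Hong and Gibali [2, Theorem 3.1]. Their iteration makes a relaxed fixed point step, solves $2m$ strongly convex programs over $C$ exactly to obtain a point $z^k$, and ends with
$$x^{k+1}\in Pr_C^{\epsilon_k}(z^k-\gamma_ku^k), \tag{1.3}$$
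where $u^k$ is an approximate subgradient of $f(z^k,\cdot)$ at $z^k$. Strong convergence is obtained under conditions that include
$$\epsilon_k\le\gamma_k,\qquad \sum_{k=0}^\infty\epsilon_k^2<\infty,\qquad \sum_{k=0}^\infty\gamma_k^2<\infty .$$
Some restriction of this kind is inherent in (1.3), which can stall as soon as $\inf_k\epsilon_k^2/\gamma_k>0$ (Example 5.1).

In this paper we replace (1.3) by a different use of the same projection. Under assumptions (A1)–(A3) of Section 3, we prove the following.

- The new scheme converges strongly, with explicit parameters, whenever
$$\sum_{k=0}^\infty\frac1{\epsilon_k^2}=\infty. \tag{1.4}$$
It solves no other program over $C$. The $g_j$ need not be of Lipschitz type, but their subgradients must be bounded on bounded sets. If the exact programs of [2] are kept, this boundedness is not needed (Corollary 4.1).
- If $\dim\mathcal H=\infty$ and (1.4) fails, no deterministic method converges for every $C$. The sets used to show this are unbounded. On bounded sets every sequence of tolerances can be handled (Corollary 4.2).
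- Let $m=0$ and $\epsilon_k=O(k^\sigma)$ with $-1\le\sigma<\frac12$. If $f(x^*,\cdot)$ is Lipschitz, an error bound of order $\theta$ holds and the subgradient errors are $O(k^{-\nu})$, then suitable parameters give
$$\|x^k-x^*\|^2=O(k^{-\nu}),\qquad \nu=\min\Big\{\frac{1-2\sigma}{3},\frac{\theta}{2-\theta}\Big\}. \tag{1.5}$$
In infinite dimension, this exponent is optimal among deterministic methods that evaluate the data only at points known to lie in $C$.

We know of no earlier theorem giving exact convergence with unbounded tolerances in (1.2), or identifying the threshold (1.4). Several ingredients do have precedents. The farthest-point step is that of [2]. Pairing a feasible sequence with an unconstrained one is familiar from projection-free optimization [20, 10], and damping rotations by an auxiliary variable is used for saddle flows in [23]. For $\sigma=0$, the exponent $1/3$ corresponds to the $O(k^{2/3})$ regret bounds of [9, 21]. The exponent $\theta/(2-\theta)$ occurs for exact Halpern iterations in [4]. Our lower bounds build on the resisting oracle and the maximum function of Nemirovski and Yudin [17] and on the simplex example in [14].

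Section 2 contains the definitions and the inequality on which the scheme rests. Convergence, the threshold and the rates are established in Section 3. Section 4 specializes the results to the setting of [2] and to bounded sets, and Section 5 gives two examples.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $Pr_D$ for the exact projection onto a closed convex set $D$, and $d(x,D)$ for the distance to $D$. A mapping $S:C\to C$ with $Fix(S)\neq\emptyset$ is

(i) *$\kappa$-demicontractive*, where $\kappa\in[0,1)$, if
$$\|S(x)-p\|^2\le\|x-p\|^2+\kappa\|x-S(x)\|^2,\quad\forall x\in C,\ p\in Fix(S),$$
and *quasinonexpansive* if this holds with $\kappa=0$;

(ii) *demiclosed at zero* if $x^k\rightharpoonup x$ and $\|S(x^k)-x^k\|\to0$ imply $S(x)=x$.

A bifunction $g$ is

(a) *$\beta$-strongly monotone*, where $\beta>0$, if $g(x,y)+g(y,x)\le-\beta\|x-y\|^2$ on $C\times C$, and *monotone* if this holds with $\beta=0$;

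(b) *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$;

(c) *standard* if each $g(x,\cdot)$ is convex and lower semicontinuous and each $g(\cdot,y)$ is upper semicontinuous on line segments.

If $g$ is standard, then $g(x,\cdot)$ is weakly lower semicontinuous and has a continuous affine minorant. For $\tau\ge0$ we set
$$\partial_2^\tau g(x,x)=\{u\in\mathcal H:\ g(x,y)+\tau\ge\langle u,y-x\rangle\ \ \forall y\in C\},$$
and we omit $\tau$ when it is zero.

**Lemma 2.1.** ([15, Remark 4.2]) *Let $S$ be $\kappa$-demicontractive, $0<\alpha\le\frac{1-\kappa}2$, $x\in C$ and $y=(1-\alpha)x+\alpha S(x)$. Then, for all $p\in Fix(S)$,*
$$\|y-p\|^2\le\|x-p\|^2-\alpha(1-\kappa-\alpha)\|S(x)-x\|^2\le\|x-p\|^2-\|y-x\|^2 .$$

In particular, $Fix(S)$ is the fixed point set of a quasinonexpansive mapping, so it is closed and convex.

**Lemma 2.2.** (cf. [5]) *Let $g$ be a standard bifunction.*

(a) *If $\bar x\in C$ and $g(y,\bar x)\le0$ for all $y\in C$, then $\bar x\in S(C,g)$. Hence $S(C,g)$ is closed and convex when $g$ is pseudomonotone.*

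(b) *If $g$ is strongly monotone and $D\subset C$ is nonempty, closed and convex, then $S(D,g)$ is a singleton.*

*Proof.* (a) For $y_t=\bar x+t(y-\bar x)$ with $t\in(0,1]$, convexity gives $0=g(y_t,y_t)\le t\,g(y_t,y)$. Divide by $t$ and let $t\downarrow0$. If $g$ is pseudomonotone, it follows that $S(C,g)=\bigcap_{y\in C}\{x\in C:g(y,x)\le0\}$.

(b) Since $g$ is standard and monotone, for every $x\in\mathcal H$ there is $Q(x)\in D$ such that $g(Q(x),y)+\langle Q(x)-x,y-Q(x)\rangle\ge0$ for all $y\in D$ [6, Lemma 2.12]. Adding two such inequalities gives $(1+\beta)\|Q(x)-Q(x')\|\le\|x-x'\|$. The fixed point of $Q$ lies in $S(D,g)$. Uniqueness follows from strong monotonicity. □

The next lemma provides our substitute for (1.3). It acts on a pair consisting of a point of $C$ and an unconstrained point. The tolerance enters the estimate only through the product $\lambda\epsilon$, where $\lambda$ is at our disposal.

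**Lemma 2.3.** *Let $z\in C$, $v,b\in\mathcal H$, $\lambda\in(0,1]$ and $\epsilon>0$. Put $\bar v=v-b$, take any $s\in Pr_C^\epsilon\big(z+\frac{\bar v-z}{2\lambda}\big)$, and define*
$$x^+=(1-\lambda)z+\lambda s,\qquad v^+=(1-\lambda)\bar v+\lambda z-(1-2\lambda)(x^+-z).$$
*Then $x^+\in C$ and, for all $y\in C$,*
$$\begin{aligned}\|x^+-y\|^2+\|v^+-y\|^2\le{}&\|z-y\|^2+\|v-y\|^2+2\langle b,y-z\rangle\\&-\frac\lambda8\|v-z\|^2+\frac4\lambda\|b\|^2+\lambda^2\epsilon^2 .\end{aligned} \tag{2.1}$$

*Proof.* Convexity gives $x^+\in C$. Set $h=\bar v-z$, $d=\lambda(s-z)$ and $q=h-2d$. Then
$$x^+=z+d,\qquad v^+=\bar v-d-\lambda q,\qquad z+\frac h{2\lambda}-s=\frac q{2\lambda}.$$
By (1.2), $2\lambda\langle q,y-s\rangle\le\lambda^2\epsilon^2$, that is,
$$2\lambda\langle q,y-z\rangle\le2\langle q,d\rangle+\lambda^2\epsilon^2 .$$
Using this inequality and $h=q+2d$, we obtain
$$\begin{aligned}
&\|x^+-y\|^2+\|v^+-y\|^2-\|z-y\|^2-\|\bar v-y\|^2\\
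&\quad=\|d\|^2+\|d+\lambda q\|^2-2\langle d+\lambda q,h\rangle+2\lambda\langle q,y-z\rangle\\
&\quad\le-2\|d\|^2-2\lambda\langle d,q\rangle-\lambda(2-\lambda)\|q\|^2+\lambda^2\epsilon^2\\
&\quad=-\frac\lambda2\|h\|^2-2(1-\lambda)\|d\|^2-\lambda\Big(\frac32-\lambda\Big)\|q\|^2+\lambda^2\epsilon^2\\
&\quad\le-\frac\lambda2\|h\|^2+\lambda^2\epsilon^2 .
\end{aligned}$$
Moreover,
$$\begin{aligned}\|\bar v-y\|^2&=\|v-y\|^2+2\langle b,y-z\rangle-2\langle b,h\rangle-\|b\|^2\\&\le\|v-y\|^2+2\langle b,y-z\rangle+\frac\lambda4\|h\|^2+\frac4\lambda\|b\|^2-\|b\|^2 .\end{aligned}$$
Add the two estimates. Since $v-z=h+b$, we have $\frac\lambda4\|h\|^2+\|b\|^2\ge\frac\lambda8\|v-z\|^2$, and (2.1) follows. □

## 3. Main results

Throughout this section $\Omega\neq\emptyset$, and we use the following assumptions.

(A1) The bifunction $f$ is standard and $\beta$-strongly monotone. There is $L>0$ such that, for all $x\in C$ and $\tau>0$, the set $\partial_2^\tau f(x,x)$ contains a vector of norm at most $L(1+\|x\|)$. Only such subgradients of $f$ are used.

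(A2) Each $S_i$ is $\beta_i$-demicontractive and demiclosed at zero.

(A3) Each $g_j$ is standard and has a selection $G_j(x)\in\partial_2g_j(x,x)$ that is bounded on bounded subsets of $C$. Moreover, either $g_j$ is monotone, or it is pseudomonotone and every $g_j(\cdot,y)$ is weakly sequentially upper semicontinuous.

By Lemmas 2.1 and 2.2, $\Omega$ is closed and convex and (1.1) has a unique solution $x^*$.

The scheme attends in turn to the family $\{S_i\}$ and to $g_1,\dots,g_m$. Given step sizes $\rho_k$, the turn is determined by
$$T_k=\sum_{l<k}\rho_l,\qquad j_k=\lfloor T_k\rfloor \bmod (m+1)\in\{0,1,\dots,m\}.$$

**Theorem 3.1.** *Assume* (A1)–(A3). *Let $x^0=v^0=w^0\in C$ and, for $k\ge0$,*
$$\begin{cases}
\text{if } j_k=0:\ \ y_i^k=(1-\alpha_{k,i})x^k+\alpha_{k,i}S_i(x^k)\ \ (i\in I),\\
\qquad\qquad\quad z^k=y^k_{i_0}\text{ with } i_0\in\operatorname{argmax}_{i\in I}\|y_i^k-x^k\|,\quad \xi^k=0,\\
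\text{if } j_k\ge1:\ \ z^k=x^k,\quad \xi^k=G_{j_k}(z^k)/\max\{1,\|G_{j_k}(z^k)\|\},\\
\bar v^k=v^k-\gamma_ku^k-\rho_k(\xi^k+z^k-w^k),\quad u^k\in\partial_2^{\tau_k}f(z^k,z^k),\\
s^k\in Pr_C^{\epsilon_k}\big(z^k+\frac{1}{2\lambda_k}(\bar v^k-z^k)\big),\\
x^{k+1}=(1-\lambda_k)z^k+\lambda_ks^k,\\
v^{k+1}=(1-\lambda_k)\bar v^k+\lambda_kz^k-(1-2\lambda_k)(x^{k+1}-z^k),\\
w^{k+1}=(1-\rho_k)w^k+\rho_kz^k .
\end{cases} \tag{3.1}$$
*Suppose that the parameters are positive and satisfy*
$$\begin{cases}
0<\alpha\le\alpha_{k,i}\le\frac{1-\beta_i}2,\qquad\lambda_k\le1,\qquad\rho_k\le1,\qquad\tau_k\to0,\\[1mm]
\displaystyle\sum_{k=0}^\infty\gamma_k=\infty,\qquad\frac{\gamma_k}{\rho_k}\to0,\qquad\frac{\rho_k^2}{\lambda_k\gamma_k}\to0,\qquad\frac{\lambda_k^2\epsilon_k^2}{\gamma_k}\to0 .
\end{cases} \tag{3.2}$$
*Then $\{x^k\}$, $\{z^k\}$, $\{v^k\}$ and $\{w^k\}$ converge strongly to $x^*$.*

*Proof.* The points $x^k,z^k,w^k$ lie in $C$, so the scheme is well defined. Multiplying the first two quotients in (3.2) gives $\rho_k/\lambda_k\to0$. Hence $\rho_k\to0$ and $\gamma_k/\lambda_k\to0$. Also $T_k\to\infty$, since eventually $\rho_k\ge\gamma_k$. Below, $k$ is always so large that $13\rho_k\le\lambda_k$ and $2\beta\gamma_k\le\rho_k$. Put
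$$V_k(y)=\|x^k-y\|^2+\|v^k-y\|^2+\|w^k-y\|^2,\qquad a_k=V_k(x^*),\qquad\delta_k=V_k(z^k),$$
$$\mu_k=2\tau_k+\frac{12\gamma_k}{\lambda_k}\|u^k\|^2+\frac{12\rho_k^2}{\lambda_k\gamma_k}\|\xi^k\|^2+\frac{\lambda_k^2\epsilon_k^2}{\gamma_k},\qquad \chi_k=\mu_k-2f(x^*,z^k).$$
The argument has four steps.

**Step 1.** For all $y\in C$,
$$\begin{aligned}V_{k+1}(y)\le{}&V_k(y)+\|z^k-y\|^2-\|x^k-y\|^2-\rho_k\big(\|v^k-z^k\|^2+\|w^k-z^k\|^2\big)\\&+2\rho_k\langle\xi^k,y-z^k\rangle+\gamma_k\big(2f(z^k,y)+\mu_k\big),\end{aligned} \tag{3.3}$$
and
$$a_{k+1}\le\Big(1-\frac{\beta\gamma_k}3\Big)a_k-\frac12\|x^k-z^k\|^2-\frac12\rho_k\delta_k+\gamma_k\chi_k . \tag{3.4}$$

*Proof of Step 1.* Apply Lemma 2.3 with $z=z^k$, $v=v^k$ and $b=\gamma_ku^k+\rho_k(\xi^k+z^k-w^k)$, and add the identity
$$\|w^{k+1}-y\|^2=\|w^k-y\|^2-2\rho_k\langle z^k-w^k,y-z^k\rangle-\rho_k(2-\rho_k)\|z^k-w^k\|^2 .$$
The inner products containing $z^k-w^k$ cancel. We have $\langle u^k,y-z^k\rangle\le f(z^k,y)+\tau_k$ and
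$$\|b\|^2\le3\gamma_k^2\|u^k\|^2+3\rho_k^2\|\xi^k\|^2+3\rho_k^2\|z^k-w^k\|^2 .$$
Since $\lambda_k/8\ge\rho_k$ and $2-\rho_k-12\rho_k/\lambda_k\ge1$, we get (3.3).

Now take $y=x^*$. By Lemma 2.1 if $j_k=0$, and trivially otherwise,
$$\|z^k-p\|^2\le\|x^k-p\|^2-\|x^k-z^k\|^2,\quad\forall p\in\Omega. \tag{3.5}$$
Pseudomonotonicity gives $\langle G_j(z^k),x^*-z^k\rangle\le g_j(z^k,x^*)\le0$ for all $j\in J$, so $\langle\xi^k,x^*-z^k\rangle\le0$. Using the strong monotonicity of $f$ and $\rho_k\le\frac12$, we obtain
$$a_{k+1}\le a_k-\frac12\|x^k-z^k\|^2-\rho_k\delta_k-2\beta\gamma_k\|z^k-x^*\|^2+\gamma_k\chi_k .$$
This implies (3.4), because $a_k\le6\|z^k-x^*\|^2+2\delta_k$ and $2\beta\gamma_k\le\rho_k$.

**Step 2.** The sequences $\{x^k\},\{z^k\},\{v^k\},\{w^k\}$ are bounded, $\mu_k\to0$, and $\chi_k\le K$ for some $K>0$.

*Proof of Step 2.* By (3.5), $\|z^k-x^*\|^2\le a_k$. Hence (A1) and (3.2) give $\mu_k=o(1)(1+a_k)$. An affine minorant of $f(x^*,\cdot)$ gives $-f(x^*,z^k)\le K_0(1+\sqrt{a_k})$ for some $K_0$. Thus there is $K_1$ such that $\chi_k\le\frac\beta6(a_k+K_1)$ for large $k$. By (3.4),
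$$a_{k+1}\le\Big(1-\frac{\beta\gamma_k}6\Big)a_k+\frac{\beta\gamma_k}6K_1\le\max\{a_k,K_1\}.$$
So $\{a_k\}$ is bounded, and the assertions follow.

We now group the indices into cycles by setting
$$W_n=\{k:\ n(m+1)\le T_k<(n+1)(m+1)\},\qquad\Gamma_n=\sum_{k\in W_n}\gamma_k,\qquad D_n=\sum_{k\in W_n}\rho_k\delta_k .$$
The $W_n$ are consecutive nonempty finite intervals of integers, and $\sum_{k\in W_n}\rho_k\le m+2$. Therefore $\Gamma_n\to0$ and $\sum_n\Gamma_n=\infty$.

**Step 3.** Suppose that, as $n\to\infty$ along a subsequence, $D_n\to0$, $k_n\in W_n$, $\delta_{k_n}\to0$ and $z^{k_n}\rightharpoonup\bar x$. Then $\bar x\in\Omega$.

*Proof of Step 3.* All limits are taken along the subsequence. Clearly $\bar x\in C$. For $k,l\in W_n$, the Cauchy–Schwarz inequality gives
$$\|w^k-w^l\|\le\sum_{t\in W_n}\rho_t\sqrt{\delta_t}\le\sqrt{(m+2)D_n}\to0 .$$
Consequently,
$$l_n\in W_n,\ \delta_{l_n}\to0\quad\Longrightarrow\quad x^{l_n},z^{l_n},v^{l_n},w^{l_n}\text{ are at distance } o(1)\text{ from } z^{k_n}. \tag{3.6}$$

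Fix $j\in\{0,\dots,m\}$. Consider the indices $k$ for which $T_k-n(m+1)-j$ lies in $[0,\frac13)$, and those for which it lies in $[\frac23,1)$. Since $\rho_k\to0$, the sum of the $\rho_k$ over either set is at least $\frac14$ for large $n$. So we can choose $p_n$ in the first set and $q_n$ in the second with $\delta_{p_n},\delta_{q_n}\le4D_n$. Note that $j_k=j$ for $p_n\le k\le q_n$, and that $\frac13\le T_{q_n}-T_{p_n}\le1$.

Let $j=0$. By (3.6), $x^{p_n}\rightharpoonup\bar x$. By the choice of $i_0$,
$$\alpha\|S_i(x^{p_n})-x^{p_n}\|\le\|z^{p_n}-x^{p_n}\|\to0,\quad\forall i\in I .$$
Hence $\bar x\in Fix(S_i)$ for all $i$, by (A2).

Let $j\ge1$ and fix $y\in C$. By (3.6) and boundedness, $V_{q_n}(y)-V_{p_n}(y)\to0$. The numbers $f(z^k,y)\le-f(y,z^k)$ are bounded above, and $z^k=x^k$ for $p_n\le k<q_n$. Summing (3.3) and using $\Gamma_n\to0$, we find
$$\liminf_n\sum_{k=p_n}^{q_n-1}\rho_k\langle\xi^k,y-z^k\rangle\ge0 .$$
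Choose $t_n\to\infty$ with $t_nD_n\to0$, and let $l_n$ maximize $\langle\xi^k,y-z^k\rangle-t_n\delta_k$ over $p_n\le k<q_n$. A maximum is at least the mean with weights $\rho_k$, so
$$\liminf_n\big[\langle\xi^{l_n},y-z^{l_n}\rangle-t_n\delta_{l_n}\big]\ge0 .$$
The inner products are bounded. Hence $\delta_{l_n}\to0$, and $z^{l_n}\rightharpoonup\bar x$ by (3.6). Also $\liminf_n\langle\xi^{l_n},y-z^{l_n}\rangle\ge0$. Since $\{G_j(z^{l_n})\}$ is bounded,
$$\liminf_n g_j(z^{l_n},y)\ge\liminf_n\langle G_j(z^{l_n}),y-z^{l_n}\rangle\ge0 .$$
If $g_j(\cdot,y)$ is weakly sequentially upper semicontinuous, this gives $g_j(\bar x,y)\ge0$. If $g_j$ is monotone, it gives $g_j(y,\bar x)\le\liminf_ng_j(y,z^{l_n})\le0$. As $y$ was arbitrary, $\bar x\in S(C,g_j)$ in both cases, in the second by Lemma 2.2(a).

**Step 4.** We have $a_k\to0$.

*Proof of Step 4.* Fix $\eta>0$. There is $\kappa>0$ such that, for all large $n$,
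$$k\in W_n,\quad D_n\le\kappa,\quad\delta_k\le\kappa\quad\Longrightarrow\quad\chi_k\le\eta .$$
Otherwise we could find a subsequence as in Step 3 with $\chi_{k_n}>\eta$. Since $\mu_k\to0$, its weak limit $\bar x\in\Omega$ would satisfy $f(x^*,\bar x)\le-\eta/2$, contrary to (1.1).

Since $\chi_k\le K$ in every case, it follows that $\chi_k\le\eta+\frac K\kappa(D_n+\delta_k)$ for all large $n$ and all $k\in W_n$. Hence, for large $n$,
$$\sum_{k\in W_n}\gamma_k\chi_k\le\eta\Gamma_n+\frac K\kappa\Big(\Gamma_n+\max_{k\in W_n}\frac{\gamma_k}{\rho_k}\Big)D_n\le\eta\Gamma_n+\frac12D_n . \tag{3.7}$$
Let $A_n$ be the value of $a_k$ at the first index of $W_n$. By (3.4), $a_{k+1}\le a_k+K\gamma_k$, so
$$A_{n+1}-K\Gamma_n\le a_k\le A_n+K\Gamma_n,\quad\forall k\in W_n. \tag{3.8}$$
Summing (3.4) over $W_n$ and using (3.7) and (3.8), we get
$$A_{n+1}\le A_n-\frac\beta3\Gamma_n(A_{n+1}-K\Gamma_n)+\eta\Gamma_n .$$
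Once $\beta K\Gamma_n\le3\eta$, this yields
$$A_{n+1}-\frac{6\eta}\beta\le\Big(1+\frac{\beta\Gamma_n}3\Big)^{-1}\Big(A_n-\frac{6\eta}\beta\Big).$$
Because $\sum_n\Gamma_n=\infty$, we conclude that $\limsup_nA_n\le6\eta/\beta$. As $\eta$ was arbitrary, $A_n\to0$, and $a_k\to0$ by (3.8). Finally, $z^k\to x^*$ by (3.5). □

We next determine which tolerances can be handled at all. A *deterministic method* receives a point $x^0\in C$. In iteration $k=0,1,\dots$ it submits one point $c^k\in\mathcal H$, receives some $s^k\in Pr_C^{\epsilon_k}(c^k)$, evaluates the data $f,S_i,g_j$, and produces an output in $\mathcal H$. Its choices are arbitrary functions of the tolerances, the constants in (A1)–(A2), and what it has received. It has no other access to $C$.

**Theorem 3.2.** *Let $\mathcal H$ be infinite dimensional and let $\{\epsilon_k\}$ be a positive sequence. The following statements are equivalent.*

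(a) $\sum_{k=0}^\infty\epsilon_k^{-2}=\infty$.

(b) *There are positive parameters satisfying* (3.2).

(c) *Some deterministic method converges strongly to $x^*$ for every problem* (1.1) *satisfying* (A1)–(A3), *whatever admissible answers it receives.*

(d) *Some deterministic method converges weakly to $Pr_C(0)$ for every nonempty closed convex set $C$, whatever admissible answers it receives.*

*The implications* (a)⇒(b)⇒(c) *hold in every Hilbert space.*

*Proof.* (a)⇒(b). Put $\omega_k=(1+\epsilon_k^2)^{-1}$ and $N_k=1+\sum_{l\le k}\omega_l$. If $\sum\omega_k$ were finite, then $\epsilon_k\to\infty$ and $\epsilon_k^{-2}\le2\omega_k$ eventually, contrary to (a). So $N_k\to\infty$. Take
$$\gamma_k=\omega_kN_k^{-1},\qquad\rho_k=\omega_kN_k^{-8/9},\qquad\lambda_k=\omega_kN_k^{-2/3}. \tag{3.9}$$
Then $\sum\gamma_k=\infty$ by the Abel–Dini theorem, and
$$\frac{\gamma_k}{\rho_k}=\frac{\rho_k^2}{\lambda_k\gamma_k}=N_k^{-1/9},\qquad\frac{\lambda_k^2\epsilon_k^2}{\gamma_k}\le N_k^{-1/3}.$$
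The conditions on $\alpha_{k,i}$ and $\tau_k$ do not involve $\epsilon_k$.

(b)⇒(c). This is Theorem 3.1.

(c)⇒(d). Take $f(x,y)=\langle x,y-x\rangle$, $r=1$, $S_1(x)=x$ and $m=0$. These formulas carry no information about $C$.

(d)⇒(a). Suppose that $\sum\epsilon_k^{-2}<\infty$, and put $h_k=\epsilon_k/2$. Start the method at a unit vector $x^0$. When it submits $c^k$, choose a unit vector $d_k$ orthogonal to $x^0,d_0,\dots,d_{k-1},c^0,\dots,c^k$, and answer
$$s^k=Pr_{C_k}(c^k),\qquad C_k=\operatorname{conv}\{x^0,h_0d_0,\dots,h_kd_k\}.$$
Let $C'$ be the closure of $\bigcup_kC_k$, and let $C''$ be the closed convex hull of $C'\cup\{0\}$.

We check that all answers are admissible for both sets. For $y\in C_k$ we have $\langle c^k-s^k,y-s^k\rangle\le0$. If $y=0$ or $y=h_ld_l$ with $l>k$, then $y$ is orthogonal to $c^k-s^k$, and so
$$\langle c^k-s^k,y-s^k\rangle=\langle c^k-s^k,h_kd_k-s^k\rangle+h_k\langle s^k,d_k\rangle\le h_k^2=\frac{\epsilon_k^2}4 .$$
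These inequalities pass to closed convex hulls. Hence $s^k\in Pr^{\epsilon_k}_{C'}(c^k)\cap Pr^{\epsilon_k}_{C''}(c^k)$, and the method produces the same outputs for $C'$ and $C''$.

However, every finite convex combination $x=tx^0+\sum t_kh_kd_k$ satisfies
$$1=t+\sum t_k\le\|x\|\Big(1+\sum_{k=0}^\infty h_k^{-2}\Big)^{1/2}.$$
Thus $0\notin C'$, and $Pr_{C'}(0)\ne0=Pr_{C''}(0)$. This contradicts (d). □

For the rates we restrict ourselves to fixed point constraints. Put $R(x)=\max_{i\in I}\|x-S_i(x)\|$ and assume:

(A4) $m=0$, and there are $M>0$ and $\theta\in(0,1]$ such that $f(x^*,\cdot)$ is $M$-Lipschitz on $C$ and
$$d(x,\Omega)\le M\big(R(x)+R(x)^\theta\big),\quad\forall x\in C .$$

**Theorem 3.3.** *Assume* (A1), (A2) *and* (A4). *Let $-1\le\sigma<\frac12$, define $\nu$ by* (1.5), *and suppose that $\epsilon_k=O(k^\sigma)$ and $\tau_k=O(k^{-\nu})$. Run* (3.1) *with $\alpha_{k,i}$ as in* (3.2) *and*
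$$\gamma_k=\frac\gamma{k+1}\ \ \Big(\gamma\ge\frac6\beta\Big),\qquad\lambda_k=(k+1)^{-\frac{2(1+\sigma)}3},\qquad\rho_k=\lambda_k^{1/3}(k+1)^{-2/3}.$$
*Then $\|x^k-x^*\|^2=O(k^{-\nu})$. The constant depends only on $\beta,L,M,\theta,\alpha$, the parameter sequences, and a bound for $\|x^0\|$ and $\|x^*\|$.*

*Proof.* The quotients $\gamma_k/\lambda_k$ and $\lambda_k^2\epsilon_k^2/\gamma_k$ are $O(k^{-(1-2\sigma)/3})$. The quotients $\gamma_k/\rho_k$ and $\rho_k^2/(\lambda_k\gamma_k)$ are constant multiples of $(\gamma_k/\lambda_k)^{1/3}$. So (3.2) holds, and the proof of Theorem 3.1 applies, with $K_0=M$ in Step 2. Since $\xi^k=0$ and $\{u^k\}$ is bounded, $\mu_k=O(k^{-\nu})$.

Put $t_k=\|x^k-z^k\|$. This sequence is bounded, and $R(x^k)\le t_k/\alpha$. Since $f(x^*,\cdot)\ge0$ on $\Omega$, (A4) and (3.5) give
$$-2f(x^*,z^k)\le2M\,d(z^k,\Omega)\le2M\,d(x^k,\Omega)\le K_2t_k^\theta .$$
By Young's inequality, $K_2\gamma_kt_k^\theta-\frac12t_k^2\le K_3\gamma_k^{1+\theta/(2-\theta)}$. Therefore (3.4) yields, for large $k$,
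$$a_{k+1}\le\Big(1-\frac2{k+1}\Big)a_k+K_4(k+1)^{-1-\nu}.$$
Hence $k(k+1)a_{k+1}\le(k-1)k\,a_k+K_4(k+1)^{1-\nu}$, and summation gives $a_k=O(k^{-\nu})$.

The constants above, and the index from which the estimates hold, depend only on the listed quantities. The earlier terms $a_k$ are bounded in terms of the same quantities by (2.1), (3.5) and (A1). □

If (A4) holds only on each bounded subset of $C$, the same order follows, because the iterates are bounded.

The data of (1.1) are defined only on $C$, which motivates the following notion. A deterministic method is *feasible* if, in each iteration, it asks for one value of each $S_i$ and finitely many diagonal subgradients of $f$, always at points in the convex hull of $x^0$ and the points of $C$ received earlier. Its projection queries and its outputs remain arbitrary. For $m=0$, the scheme (3.1) is feasible.

**Theorem 3.4.** *Let $\mathcal H$ be infinite dimensional, $-1\le\sigma<\frac12$, $\theta\in(0,1]$ and $\epsilon_l=(l+1)^\sigma$. There is $c_0=c_0(\sigma,\theta)>0$ with the following property. For every feasible deterministic method and every $k\ge1$, there is a problem satisfying* (A1), (A2) *and* (A4) *with*
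$$r=1,\quad\beta=1,\quad\beta_1=0,\quad L=2,\quad M=3,\quad x^0=0,\quad\|x^*\|\le2,$$
*and there are admissible answers, with exact subgradients, for which the output $\hat x$ after $k$ iterations satisfies $\|\hat x-x^*\|^2\ge c_0k^{-\nu}$.*

*Proof.* We treat the two terms of the minimum in (1.5) separately.

**Case 1:** $\nu=(1-2\sigma)/3$. Put $h_l=\epsilon_l/2$, and let $N$ be the least positive integer such that
$$\sum_{l<k}h_l^{-2}\le2N^3,\qquad\max_{l<k}h_l^{-2}\le2N^2 .$$
The sum is $O(k^{1-2\sigma})$, and $\max\{0,-\sigma\}\le\nu$. Hence $N=O(k^\nu)$. For $0\le l<k$ set
$$i(l)=\Big\lceil\frac1{2N^2}\sum_{t\le l}h_t^{-2}\Big\rceil,\qquad\Lambda_i=\{l:i(l)=i\},\qquad\eta=\frac1{2N}.$$
Then $i(0)=1$, $i(l)\le N$, consecutive values of $i(\cdot)$ differ by at most one, and
$$\sum_{l\in\Lambda_i}h_l^{-2}\le4N^2=\eta^{-2}. \tag{3.10}$$

For an orthonormal system $e_1,\dots,e_{2N},d_0,\dots,d_{k-1}$, to be chosen below, let $\Pi_i$ be the orthogonal projection onto $\operatorname{span}\{d_l:l\in\Lambda_i\}$, with $\Pi_i=0$ if $\Lambda_i=\emptyset$. Define
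$$P_l=\eta\sum_{i\le i(l)}e_i+h_ld_l,\qquad P=\eta\sum_{i\le2N}e_i,$$
$$C_l=\operatorname{conv}\{0,P_0,\dots,P_l\},\qquad C=\operatorname{conv}(C_{k-1}\cup\{P\}),$$
$$\varphi_i(x)=\|\Pi_ix\|-\langle e_i,x\rangle,\qquad\varphi=\max_{i\le2N}\varphi_i,\qquad f(x,y)=\langle x,y-x\rangle+\varphi(y)-\varphi(x).$$
Let $S_1$ be the identity. Averaging the $\varphi_i$ gives $\varphi(y)\ge-\langle P,y\rangle$, with equality at $y=P$. Thus $f(P,\cdot)\ge0$ and $x^*=P$. Since $\varphi$ is $\sqrt2$-Lipschitz and $\|P\|\le1$, the assumptions hold with the stated constants.

A subgradient request at $x$ is answered by $x-e_i+\Pi_ix/\|\Pi_ix\|$, where $i$ is the least index with $\varphi_i(x)=\varphi(x)$. The last term is read as $0$ if $\Pi_ix=0$. The projection query $c^l$ is answered by $s^l=Pr_{C_l}(c^l)$.

The orthonormal system is chosen during the run. Fix $e_1$ at the start. When $c^l$ is submitted, choose $d_l$, and also $e_{i(l)}$ if it is new, orthogonal to $c^0,\dots,c^l$ and to the vectors already chosen. After $k$ iterations, choose the remaining $e_i$ orthogonal to all of these and to $\hat x$.

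We must check that no answer uses a vector not yet chosen. This is clear for $s^l$, and for the subgradient $-e_1$ at $0$. After the query $c^l$ and before the next one, subgradients are requested only at points $x=\sum_{t\le l}\pi_tP_t\in C_l$. For $i=i(l)$, the Cauchy–Schwarz inequality and (3.10) give
$$\langle e_i,x\rangle=\eta\sum_{t\in\Lambda_i,\,t\le l}\pi_t\le\Big(\sum_{t\in\Lambda_i,\,t\le l}\pi_t^2h_t^2\Big)^{1/2}=\|\Pi_ix\| .$$
So $\varphi_{i(l)}(x)\ge0$, whereas $\varphi_{i'}(x)=0$ for $i'>i(l)$. The least maximizing index is therefore at most $i(l)$, and the answer involves only vectors already chosen.

The projections are admissible. Indeed, let $y=P$ or $y=P_t$ with $t>l$. Then $y-P_l+h_ld_l$ is orthogonal to $c^l$ and $s^l$, so
$$\langle c^l-s^l,y-s^l\rangle=\langle c^l-s^l,P_l-s^l\rangle+h_l\langle s^l,d_l\rangle\le h_l^2=\frac{\epsilon_l^2}{4}.$$
For $y\in C_l$ the left side is nonpositive. Hence $s^l\in Pr_C^{\epsilon_l}(c^l)$.

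Finally, $\hat x$ is orthogonal to $e_{N+1},\dots,e_{2N}$. Thus $\|\hat x-x^*\|^2\ge N\eta^2=\frac1{4N}\ge c_0k^{-\nu}$.

**Case 2:** $\nu=\theta/(2-\theta)$. Take $C=\mathcal H$ and $f(x,y)=\langle x,y-x\rangle$, and answer projection queries exactly. Put $n=2k$, $\delta=n^{-1/(2-\theta)}$ and $\kappa=\delta^{1-\theta}$, so that $n\delta\kappa=1$. For orthonormal $e_0,\dots,e_n$ define
$$Q=\{x:\langle e_0,x\rangle\ge1,\ \langle e_i,x\rangle\ge0\ (1\le i\le n)\},$$
$$H_i=\{x:\langle e_i+\kappa e_0,x\rangle\ge\delta+\kappa\},\qquad\Omega=Q\cap\bigcap_{i=1}^nH_i .$$
Given $x$, let $y=Pr_Q(x)$, let $i$ be the least index in $\{1,\dots,n\}$ minimizing $\langle e_i,y\rangle$, and set $S_1(x)=Pr_{H_i}(y)$.

The largest violation at $y$ of the inequalities defining $H_1,\dots,H_n$ is
$$t=\max\{0,\delta+\kappa-\langle e_i+\kappa e_0,y\rangle\}\le\delta .$$
Hence $y+(t/\kappa)e_0\in\Omega$ and $t/\kappa\le t^\theta$. Both $y-x$ and $S_1(x)-y$ are nonnegative combinations of $e_0,\dots,e_n$, so each has norm at most $R(x)$. Also $t\le\sqrt2\|S_1(x)-y\|$. Consequently
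$$d(x,\Omega)\le R(x)+\sqrt2R(x)^\theta .$$
Since $S_1$ fixes the points of $\Omega$, it follows that $Fix(S_1)=\Omega$, that $S_1$ is demiclosed at zero, and that the error bound holds. Moreover, $S_1$ is quasinonexpansive, because $Q$ and all $H_i$ contain $\Omega$.

The point
$$x^*=e_0+\delta\sum_{i=1}^ne_i=\delta\sum_{i=1}^n(e_i+\kappa e_0)$$
lies in $\Omega$, and $\langle x^*,p\rangle\ge n\delta(\delta+\kappa)=\|x^*\|^2$ for all $p\in\Omega$. So it solves (1.1), and $\|x^*\|^2\le2$.

Fix $e_0$ at the start. At the $l$-th evaluation of $S_1$, $1\le l\le k$, choose $e_l$ orthogonal to the earlier $e_i$ and to all points at which $S_1$ has been requested, including the current one. At the end choose $e_{k+1},\dots,e_n$ orthogonal to all of these and to $\hat x$. The $l$-th point has zero coordinates along $e_l,\dots,e_n$. Hence the index selected there is at most $l$, and the answer depends only on $e_0,\dots,e_l$. Therefore
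$$\|\hat x-x^*\|^2\ge k\delta^2=\tfrac12(2k)^{-\nu}.\qquad\square$$

## 4. Applications

We first return to the setting of [2, Theorem 3.1]. Its proof uses two properties that its statement does not list, and we include them: the bifunctions are convex and subdifferentiable in the second argument, and the $S_i$ are demiclosed at zero.

The hypotheses on $f$ in [2] then imply (A1). Indeed, fix $u\in\partial_2f(x^0,x^0)$. The Hausdorff Lipschitz continuity assumed there gives $d(u,\partial_2^\tau f(x,x))\le L\|x-x^0\|$, so the subgradients of least norm grow at most linearly. The hypotheses on $g_j$ imply:

(A3′) Each $g_j$ is standard and pseudomonotone, every $g_j(\cdot,y)$ is weakly sequentially upper semicontinuous, and there are $c_{1j},c_{2j}>0$ such that
$$g_j(x,y)+g_j(y,z)\ge g_j(x,z)-c_{1j}\|x-y\|^2-c_{2j}\|y-z\|^2,\quad\forall x,y,z\in C .$$

For $0<\varrho_j<\min\{\frac1{2c_{1j}},\frac1{2c_{2j}}\}$, define the extragradient mapping [18] by
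$$\tilde x=\operatorname*{argmin}_{y\in C}\Big\{\varrho_jg_j(x,y)+\frac12\|y-x\|^2\Big\},\qquad E_j(x)=\operatorname*{argmin}_{y\in C}\Big\{\varrho_jg_j(\tilde x,y)+\frac12\|y-x\|^2\Big\}.$$

**Corollary 4.1.** *Assume* (A1), (A2), (A3′), *$\Omega\ne\emptyset$, $\tau_k\to0$ and $\sum\epsilon_k^{-2}=\infty$. Apply* (3.1) *to the mappings $S_1,\dots,S_r,E_1,\dots,E_m$, with no lower-level bifunction and with each $E_j$ regarded as $0$-demicontractive. Take $\alpha_{k,i}$ as in* (3.2) *and the parameters* (3.9). *Then $\{x^k\}$ converges strongly to the solution of* (1.1).

*Proof.* Drop the index $j$. The optimality conditions of the two programs give, for $y\in C$,
$$\varrho[g(x,E(x))-g(x,\tilde x)]\ge\langle x-\tilde x,E(x)-\tilde x\rangle,$$
$$\varrho[g(\tilde x,y)-g(\tilde x,E(x))]\ge\langle x-E(x),y-E(x)\rangle .$$
Adding them and using (A3′), we obtain the usual extragradient estimate
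$$\begin{aligned}\|E(x)-y\|^2\le{}&\|x-y\|^2-(1-2\varrho c_1)\|x-\tilde x\|^2\\&-(1-2\varrho c_2)\|\tilde x-E(x)\|^2+2\varrho g(\tilde x,y).\end{aligned} \tag{4.1}$$
For $y\in S(C,g)$ the last term is nonpositive. Thus $\|E(x)-y\|\le\|x-y\|$, and in particular $E(y)=y$.

Suppose that $x^n\rightharpoonup\bar x$ and $\|E(x^n)-x^n\|\to0$. Then (4.1) with $y\in S(C,g)$ gives $\|x^n-\tilde x^n\|\to0$. With arbitrary $y\in C$ it gives $\liminf_ng(\tilde x^n,y)\ge0$. Hence $\bar x\in S(C,g)$. Applied to constant sequences, this shows that $Fix(E)=S(C,g)$.

So $E$ is quasinonexpansive and demiclosed at zero. The parameters (3.9) satisfy (3.2), and Theorem 3.1 applies. □

On a bounded set no condition on the tolerances is needed, and one linear minimization can take the place of the projection.

**Corollary 4.2.** *Assume* (A1)–(A3) *and $\Omega\neq\emptyset$, and let $C$ be bounded. Let $\{\epsilon_k\}$ be any positive sequence. In* (3.1), *compute $s^k$ by either of the rules*
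$$s^k\in\operatorname*{argmin}_{y\in C}\langle z^k-\bar v^k,y\rangle,\qquad s^k\in Pr_C^{\epsilon_k}\Big(z^k+\frac{1+\epsilon_k^2}{2\lambda_k}(\bar v^k-z^k)\Big).$$
*Take $\alpha_{k,i}$ and $\tau_k$ as in* (3.2), *and*
$$\gamma_k=\frac{\gamma}{k+1}\ \ (\gamma>0),\qquad\rho_k=(k+1)^{-8/9},\qquad\lambda_k=(k+1)^{-2/3}.$$
*Then $x^k\to x^*$. If moreover* (A4) *holds, $\gamma\ge6/\beta$ and $\tau_k=O(k^{-1/3})$, then*
$$\|x^k-x^*\|^2=O\big(k^{-\min\{1/3,\ \theta/(2-\theta)\}}\big).$$

*Proof.* Let $\Delta$ be the diameter of $C$ and put $c^k=z^k+(\bar v^k-z^k)/(2\lambda_k)$. Fix $y\in C$. The first rule gives $\langle c^k-z^k,y-s^k\rangle\le0$. The second gives
$$\langle c^k-z^k,y-s^k\rangle\le\frac{\epsilon_k^2/4+\Delta^2}{1+\epsilon_k^2}\le\frac14+\Delta^2 .$$
In both cases $\langle c^k-s^k,y-s^k\rangle\le\frac14+2\Delta^2$. So $s^k\in Pr_C^{\bar\epsilon}(c^k)$ with the constant tolerance $\bar\epsilon=(1+8\Delta^2)^{1/2}$. Apply Theorem 3.1, and Theorem 3.3 with $\sigma=0$. □

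For $\theta\le\frac12$ this rate matches the lower bound in Case 2 of Theorem 3.4, which holds even with exact projections.

## 5. Examples

Both examples are analytic. In each, $\mathcal H=\mathbb R$, $C=[0,1]$, $S_1$ is the identity and there is no lower-level bifunction.

**Example 5.1.** The update (1.3) cannot use the tolerances allowed here. Let $f(x,y)=x(y-x)$, so that $x^*=0$, and suppose that $\inf_k\epsilon_k^2/\gamma_k>0$. Choose $t\in(0,1]$ with $4t^2\gamma_k\le\epsilon_k^2$ for all $k$. In the scheme of [2] we have $z^k=x^k$, and we may take $u^k=x^k$. Since
$$\big((t-\gamma_kt)-t\big)(y-t)\le\gamma_kt^2\le\frac{\epsilon_k^2}4,\quad\forall y\in C,$$
the constant sequence $x^k=t$ is an admissible run of (1.3). In particular, (1.3) can fail for every constant tolerance and every bounded sequence of step sizes. By contrast, (3.1) with the parameters (3.9) converges for every constant tolerance, and also for $\epsilon_k=\sqrt{k+1}$.

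**Example 5.2.** The subgradient tolerance cannot be kept constant in the same way. Let $0<\tau\le1$ and $f_t(x,y)=(x-t)(y-x)$ for $t\in[0,\tau]$. The solution of (1.1) for $f_t$ is $t$. On the other hand,
$$f_t(x,y)+\tau\ge x(y-x),\quad\forall x,y\in C,$$
so $x\in\partial_2^\tau f_t(x,x)$ for all $x\in C$ and all $t\in[0,\tau]$. A method that sees $f$ only through $\tau$-subgradients may thus receive identical answers for problems with different solutions.
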